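# Near-Optimality of Linear Anti-Windup Control under Actuator Saturation and Multi-Rate Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest uncertainty that feedback can tolerate is studied for a known linear plant with saturating actuators and asynchronous aperiodic output measurements. The initial condition, a persistent disturbance, and the measurement noise range over a common multiple of given symmetric compact convex sets, and the state must remain in another such set. The disturbance and constraint sets are assumed to have nonempty interior, and the unsaturated plant is assumed to admit an exponentially stabilizing linear hybrid controller. We prove that finite-dimensional controllers with linear flows, linear jumps, and a linear anti-windup term then come arbitrarily close to the optimal multiple. With constant matrices, they approach the optimum over all causal nonlinear controllers that stay at rest until they receive a nonzero datum. With jump matrices that depend on finitely many past sampling events, they approach the optimum over all causal controllers. In both cases the closed loop is locally exponentially stable, and its small-signal response is arbitrarily close to that of any prescribed linear stabilizer. An exact characterization of the symmetric compact convex sets that can be placed in the basin of attraction follows. No bound on the controller order is given.

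## 1 Introduction

Bounded inputs and intermittent measurements each restrict what feedback can do for an unstable plant; see [2,3]. The two restrictions interact: while the controller waits for enough samples to locate the state, the state may leave the region from which it can be recovered. Ferrante, Sanfelice, and Tarbouriech [1] address this interaction for sensors that report asynchronously and aperiodically. Their controller has linear flows, linear jumps, and a copy of the saturation, and its gain is tuned to enlarge an ellipsoidal estimate of the basin of attraction. Output feedback and less conservative conditions are left there as future work.

Three lines of research are relevant. The first fixes a linear controller structure, possibly with anti-windup action, and certifies a region by sector conditions, looped functionals, or invariant sets [1,3–6]. These certificates do not tell how much a different controller could gain. The second takes the null controllable region as the target, under continuous measurements. Saturated linear feedback covers its compact subsets for plants without exponentially unstable modes [7] and for planar antistable plants [8], and nonlinear anti-windup schemes were developed for general unstable plants [9,10]. The third concerns persistent disturbances. For discrete-time plants with imperfect measurements, nonlinear controllers can outperform linear ones [11], and optimal performance is obtained from set-valued observers [12].

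These results suggest that the best performance requires a controller far more nonlinear than the one in [1]. We are not aware of a result that compares linear anti-windup control with all causal controllers under multi-rate sampling. This paper shows that, once the order is left free, there is no gap. The standing hypotheses are bounded sampling intervals, symmetric compact convex specifications with full-dimensional disturbance and constraint sets, and the existence of a linear hybrid stabilizer for the unsaturated plant. The argument has three parts.

- Section 3 replaces an arbitrary measurable strategy by a polynomial function of the state of a linear hybrid filter. A filter that remembers $N$ past events loses $O(N^{-1/2})$ in worst-case performance over the infinite horizon.
- Section 4.1 shows that a chain of integrators, reset at each sample and driven by the deadzone of its own output, can reproduce any such polynomial law.
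- Section 4.2 combines the two. Theorem 1 uses constant matrices and competes with all controllers that stay at rest until a nonzero datum arrives. Corollary 1 characterizes the achievable basins of attraction. Theorem 2 uses time stamps and competes with all causal controllers.

Several ingredients have precedents. Our plant copy is the model recovery scheme of [13]. Convex design over nonlinear or polynomial functions of control-independent signals appears in [14,15], and averaging over time shifts is used for linear controllers in [16]. The hold draws on generalized holds [17], dither [18], ridge approximation [21], and the time multiplexing of a single neuron [19,20]. In [20] the feedback weights are modulated in time, whereas here the flow matrices are constant and the "neuron" also drives the plant.

### 1.1 Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The function $\operatorname{sat}$ acts componentwise, with levels normalized to one, and $\operatorname{dz}(v):=\operatorname{sat}(v)-v$. We write $(g*h)(s):=\int_0^s g(s-s')h(s')\,ds'$. The length of an interval $I$ is $|I|$ and its indicator is $\mathbf 1_I$. The letter $c$ denotes a positive constant that may change from line to line.

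### 1.2 Preliminaries on hybrid systems

Signals are defined on hybrid time domains [22], that is, on pairs $(t,j)$ with $t\in[t_j,t_{j+1}]$, where $0=t_0\le t_1\le\cdots$. The value just after the $j$-th jump is the value at $(t_j,j)$. We omit $j$ for continuous signals and under integrals. We quantify directly over sampling sequences, which is equivalent to generating them with the timers of [1].

## 2 Problem Formulation

### 2.1 System description

Consider the plant

$$\dot x=Ax+Bu+d,\qquad u=\operatorname{sat}(v),\qquad y_j=C_{i_j}x(t_j)+\zeta_j\quad(j\ge1),\tag{1}$$

with $x\in\mathbb R^n$ and $v\in\mathbb R^m$. At time $t_j$, sensor $i_j\in\{1,\dots,q\}$ reports $y_j$. The controller also receives a prior datum $y_0$, such as an estimate of $x(0)$. This is treated as an event with $t_0=0$, $i_0=0$, and $C_0=0$. Taking $y_0=0$ models the absence of a prior. All data are padded with zeros to a common dimension.

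**Assumption 1.** For each sensor $i$, numbers $0<T_1^{(i)}\le T_2^{(i)}$ are given. A *schedule* is any sequence $(t_j,i_j)_{j\ge1}$ in which each sensor $i$ reports infinitely often, first in $[0,T_2^{(i)}]$ and then at intervals in $[T_1^{(i)},T_2^{(i)}]$. Simultaneous reports may come in any order. △

With $T:=\max_iT_2^{(i)}$ and $\tau:=\min_iT_1^{(i)}$, one has

$$t_{j+1}-t_j\le T,\qquad t_{j+q+1}-t_j\ge\tau\qquad\forall j\ge0.\tag{2}$$

The schedules form a compact set in the product topology. The part of a schedule that follows any hybrid time is, after a shift, again a schedule.

**Assumption 2.** The sets $X$, $\mathcal W$, $\mathcal V_1,\dots,\mathcal V_q$, and $\mathcal Z$ are nonempty, compact, convex, and symmetric about the origin. The sets $\mathcal W,\mathcal Z\subset\mathbb R^n$ have nonempty interior. △

A *scenario of size* $\gamma$ consists of a schedule, initial data $(x(0),y_0)\in\gamma X$, a measurable disturbance with $d(t)\in\gamma\mathcal W$, and noises $\zeta_j\in\gamma\mathcal V_{i_j}$. The state is required to stay in $\mathcal Z$.

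### 2.2 Controllers and strategies

A *linear anti-windup controller* is a finite-dimensional system

$$\dot\xi=F\xi+E\operatorname{dz}(v),\qquad \xi^+=J_{i_j}\xi+L_{i_j}y_j,\qquad v=H\xi,\tag{3}$$

initialized at $\xi(0,0)=L_0y_0$. The controller of [1], where the $C_i$ select blocks of the state, is the case $F=A+BK$, $E=B$, $H=K$, $J_i=I-C_i^\top C_i$, and $L_i=C_i^\top$.

**Definition 1.** Let $d=0$ and $\zeta=0$. The closed loop is *exponentially stable* if there are $c,\lambda>0$ such that, for every schedule, every solution $\phi=(x,\xi)$ starting in a fixed neighborhood of the origin satisfies $|\phi(t,j)|\le ce^{-\lambda(t+j)}|\phi(0,0)|$. The set $X$ *lies in the basin of attraction* if, for every schedule, all solutions with initial data in $X$ converge to zero. ◇

**Assumption 3.** Some controller (3) with $E=0$ exponentially stabilizes (1) when the saturation is removed. We fix one, call it *nominal*, and denote its matrices by $\bar F,\bar J_i,\bar L_i,\bar H$. △

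**Remark 1.** Since $\operatorname{dz}$ vanishes near the origin, Assumption 3 is necessary for any controller (3) to be exponentially stabilizing. It holds whenever the matrix inequalities of [1] are feasible, and it implies that $(A,B)$ is stabilizable. ∘

We compare (3) with the following class.

**Definition 2.** The *record* at $(t,j)$ is the list $(t-t_b,i_b,y_b)_{0\le b\le j}$. A *strategy* is a Borel map $\Gamma$ from finite lists of such triples to $[-1,1]^m$. Its value on the record is applied as the input $u(t,j)$. A strategy is *clock-free* if it vanishes when all data are zero, and if deleting leading entries with $y_b=0$ does not change its value. ◇

A clock-free strategy is at rest until its first nonzero datum, after which it has perfect memory and exact timing. Consider any controller

$$\dot\xi=f_c(\xi),\qquad\xi^+=g_i(\xi,y),\qquad\xi(0,0)=g_0(y_0),\qquad v=h_c(\xi),$$

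whose maps are Borel and vanish at the origin, with $f_c$ locally Lipschitz and forward complete. It defines a clock-free strategy. In particular, so does (3).

Let $\gamma^\star$ be the supremum of the $\gamma$ for which some clock-free strategy keeps $x(t)\in\mathcal Z$ for all $t\ge0$ in all scenarios of size $\gamma$. Let $\gamma^{\star\star}\ge\gamma^\star$ be the same supremum over all strategies. The nominal controller shows that $\gamma^\star>0$.

**Problem 1.** Given $\gamma<\gamma^\star$, find an exponentially stabilizing controller (3) that keeps $x$ in $\mathcal Z$ in all scenarios of size $\gamma$ and has $\gamma X$ in its basin of attraction. ⋄

## 3 Reduction to Finite-Memory Polynomial Laws

Assumptions 1–3 hold throughout this section. Let $|\cdot|_{\mathcal Z}$ be the norm with unit ball $\mathcal Z$, and set $\|(x,u)\|:=\max\{|x|_{\mathcal Z},|u|_\infty\}$. Both constraints then read $\|(x,u)\|\le1$. We treat $u$ as an unconstrained input and minimize the peak of this norm. If $\Gamma$ succeeds at size $\gamma$, rescaling its data and its values gives $\|(x,u)\|\le\beta/\gamma$ at size $\beta$.

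### 3.1 A linear hybrid filter

Choose $K$ such that $A_K:=A+BK$ is Hurwitz. Consider the filter

$$\begin{aligned}&\dot\eta=A\eta+B(u-\bar H\psi),&&\eta^+=\eta,\\&\dot\psi=\bar F\psi,&&\psi^+=\bar J_{i_j}\psi+\bar L_{i_j}r_j,\end{aligned}\qquad r_j:=y_j-C_{i_j}\eta(t_j),\tag{4}$$

started at zero. With $e:=x-\eta$, one has

$$\dot e=Ae+B\bar H\psi+d,\qquad r_j=C_{i_j}e(t_j)+\zeta_j\quad(j\ge1),\qquad r_0=y_0.$$

Thus, *whatever the input*, $(e,\psi)$ is the response of the nominal linear loop. By Assumption 3 and (2), it is bounded by some $c_0$ over all scenarios of size one.

Write $u=\bar H\psi+K\eta+f$, where $f$ is a free signal. Then

$$(x,u)=p+\mathcal Gf,\qquad p:=(e,\bar H\psi),\qquad\mathcal Gf:=(\eta,K\eta+f),\tag{5}$$

where $\eta(t)=\int_0^te^{A_K(t-t')}Bf(t')\,dt'$. For $M\ge1$, let $\mathcal G_M$ be the same operator with lower integration limit $\max\{0,t-M\}$. Since $A_K$ is Hurwitz,

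$$\|\mathcal Gf-\mathcal G_Mf\|\le(c/M)\sup|f|.\tag{6}$$

A linear system at rest cannot run a clock, but it can store products of elapsed times and data. Put $a_b:=(r_b,\psi(t_b,b))$, and let $a_b$, $t_b$, $i_b$ be zero for $b<0$. Given $N\ge1$, let $w(t,j)$ collect

$$w_l:=a_{j-l},\qquad w'_{k,l}:=(t-t_{j-k})\,a_{j-l},\qquad w''_{k,l}:=i_{j-k}\,a_{j-l},\qquad0\le k\le l\le N.\tag{7}$$

These variables have linear dynamics with constant matrices. During flows, $\dot w'_{k,l}=w_l$ and the others are constant. When sensor $i$ reports,

$$\begin{aligned}&w_0^+=(r_j,\psi^+),&&w_l^+=w_{l-1}&&(l\ge1),\\&(w'_{0,l})^+=0,&&(w'_{k,l})^+=w'_{k-1,l-1}&&(k\ge1),\\&(w''_{0,l})^+=i\,w_l^+,&&(w''_{k,l})^+=w''_{k-1,l-1}&&(k\ge1).\end{aligned}\tag{8}$$

Initially $w_0=(y_0,0)$ and the rest is zero. Any other initial value is forgotten after $N+1$ jumps. If $l$ is the largest index with $w_l\ne0$, then $w$ determines, in a Borel way, the list

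$$(t-t_b,\,i_b,\,a_b)_{j-l\le b\le j}.\tag{9}$$

We look for a law $f=Q(w)$.

### 3.2 Finite-memory approximation

Fix $M\ge1$ and $N$ such that $t_j-t_{j-N}>M$ for all schedules and all $j\ge N$. We first reduce the infinite horizon to a compact set.

Let $\Omega_1$ be the set of scenarios of size one. Define $\Omega_2$ in the same way, except that $y_0=0$ and the nominal loop starts from any $(e,\psi)$ of norm at most $c_0$. Let $\mathcal S$ be the disjoint union of two sets of triples $(\omega,t,j)$ with $t\in[t_j,t_{j+1}]$: those with $\omega\in\Omega_1$ and $j\le2N$, and those with $\omega\in\Omega_2$ and $j=2N+1$.

Give the disturbances the weak-star topology and the sequences the product topology. Then $\mathcal S$ is compact and metrizable. The functions $p$ and $w$ are continuous on it, and so is $\mathcal G_MQ(w)$ for continuous $Q$.

The value of $p+\mathcal G_MQ(w)$ at $(t,j)$ involves the nominal loop only from event $j-2N$ onward. If $j>2N$, we may move the time origin to $(t_{j-2N-1},j-2N-1)$, which gives an element of $\Omega_2$. Hence

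$$\sup_{\omega\in\Omega_1}\ \sup_{(t,j)}\|p+\mathcal G_MQ(w)\|\le\sup_{\mathcal S}\|p+\mathcal G_MQ(w)\|.\tag{10}$$

**Lemma 1.** There are constants $c,c_1$, independent of $M$ and $N$, and a Borel map $Q_B$ with $|Q_B|_\infty\le c_1$, such that

$$\sup_{\mathcal S}\|p+\mathcal G_MQ_B(w)\|\le\frac1{\gamma^\star}+\frac c{\sqrt M}.$$

**Proof.** We run a nearly optimal strategy on virtual scenarios that are switched on slowly, and average over the switching time.

*Virtual scenarios.* For $s\in\mathbb R$, let

$$\lambda_s(t):=\min\{1,\max\{0,(t-s)/\sqrt M\}\}.$$

Take $\omega\in\Omega_1$ and any $s$, or $\omega\in\Omega_2$ and $s>0$. Define a scenario $\omega^s$ with the same schedule, initial data $\lambda_s(0)(e(0),y_0)$, disturbance $\lambda_sd+\dot\lambda_se$, and noises $\lambda_s(t_j)\zeta_j$. Since $e$ is uniformly bounded and $\mathcal W$ contains a ball, $\omega^s$ has size $1+c/\sqrt M$. By rescaling a nearly optimal clock-free strategy, we get one map $\Gamma$ whose responses $(x^s,u^s)$ to all these scenarios satisfy

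$$\|(x^s,u^s)\|\le1/\gamma^\star+c/\sqrt M.\tag{11}$$

Set $\eta^s:=x^s-\lambda_se$ and $f^s:=u^s-\lambda_s\bar H\psi-K\eta^s$. By (11), $|f^s|_\infty\le c_1$ with $c_1$ independent of $M$ and $N$. Moreover, $\eta^s(0)=0$ and

$$\dot\eta^s=A\eta^s+B(u^s-\lambda_s\bar H\psi),\qquad y_b^s=\lambda_s(t_b)r_b+C_{i_b}\eta^s(t_b),\tag{12}$$

where $y^s_b$ are the data received by $\Gamma$. Thus $\dot\eta^s=A_K\eta^s+Bf^s$, and

$$(x^s,u^s)=\lambda_sp+\mathcal Gf^s.\tag{13}$$

*Finite memory.* We claim that, for $s\in[t-M,t]$, the value $f^s(t,j)$ is a Borel function of $(t-s,w(t,j))$. Let $b_0:=j-l$ with $l$ as in (9), or $b_0:=j+1$ if $w(t,j)=0$.

Let $0\le b<b_0$. If $b\ge j-N$, then $a_b=0$. Otherwise $t_{b+1}\le t_{j-N}<s$. In either case, $\lambda_s(t_b)r_b=0$ and $\lambda_s\psi=0$ on the $b$-th flow interval. By (12) and induction, $y_b^s$, $u^s$, and $\eta^s$ vanish for all such $b$.

If $w(t,j)=0$, this gives $f^s(t,j)=0$. Otherwise, $\eta^s(t_{b_0})=0$, and $\Gamma$ ignores the events before $b_0$ because it is clock-free. From event $b_0$ onward, (12) can be integrated using only $t-s$, the list (9), and the identity $\psi(t',b)=e^{\bar F(t'-t_b)}\psi(t_b,b)$. The result is Borel by Fubini's theorem, which proves the claim.

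We can therefore choose a Borel map $Q_B$, clipped at the level $c_1$, such that

$$Q_B(w(t,j))=\frac1M\int_{t-M}^tf^s(t,j)\,ds$$

whenever these $f^s$ are defined.

*Averaging.* Fix $(\omega,t,j)\in\mathcal S$. Only values $s\ge t-2M$ enter $\mathcal G_MQ_B(w)$, and these are positive if $\omega\in\Omega_2$. The averaging windows at times $t'\le t$ and $t$ differ by a set of measure at most $2(t-t')$. Hence, at $(t,j)$,

$$\Big\|\mathcal G_MQ_B(w)-\frac1M\int_{t-M}^t\mathcal G_Mf^s\,ds\Big\|\le\frac cM\int_0^\infty h\,|e^{A_Kh}|\,dh.$$

Since $\frac1M\int_{t-M}^t\lambda_s(t)\,ds=1-\frac1{2\sqrt M}$, relations (6) and (13) give

$$\Big\|p+\mathcal G_MQ_B(w)-\frac1M\int_{t-M}^t(x^s,u^s)\,ds\Big\|\le\frac{\|p\|}{2\sqrt M}+\frac cM.$$

The result follows from (11) and the boundedness of $p$. ∎

The map $Q_B$ may be discontinuous, and convexity allows us to remove this defect. Let $\mathcal P$ be the space of odd polynomial maps from $w$-space to $\mathbb R^m$ with no linear terms, and define

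$$\nu_N:=\inf_{Q\in\mathcal P}\ \sup_{\omega\in\Omega_1}\ \sup_{(t,j)}\|p+\mathcal GQ(w)\|.\tag{14}$$

**Proposition 1.** There is $c>0$ such that, for all $N\ge1$,

$$\frac1{\gamma^\star}\le\nu_N\le\frac1{\gamma^\star}+\frac c{\sqrt N}.$$

**Proof.** Each law $f=Q(w)$ gives a clock-free strategy after rescaling and clipping. This proves the lower bound.

Since $Q=0$ has finite cost, it suffices to prove the upper bound for large $N$. By (2), we can take $M=\frac\tau2\lfloor N/(q+1)\rfloor\ge1$. Let $\nu$ be the bound in Lemma 1, and put $\nu':=\nu+1/\sqrt M$. Consider the convex subset of $C(\mathcal S;\mathbb R^{n+m})$ given by

$$\{p+\mathcal G_MQ(w):\ Q\text{ continuous},\ |Q|_\infty\le c_1\}.$$

Suppose that it misses the open ball of radius $\nu'$. By the Hahn–Banach and Riesz theorems, there is a vector measure $\mu$, of total variation one in the dual norm, such that

$$\int_{\mathcal S}\langle p+\mathcal G_MQ(w),d\mu\rangle\ge\nu'\tag{15}$$

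for all these $Q$. The functional $Q\mapsto\int\langle\mathcal G_MQ(w),d\mu\rangle$ is defined on bounded Borel maps and is continuous under bounded pointwise convergence. It is therefore integration against a finite vector measure on $w$-space. By Lusin's theorem, $Q_B$ is the almost-everywhere limit, for the variation of that measure, of continuous maps bounded by $c_1$. So (15) holds for $Q_B$, which contradicts Lemma 1.

Thus some continuous $Q$ with $|Q|_\infty\le c_1$ has cost below $\nu'$ on $\mathcal S$. Reversing the signs of the initial data, disturbance, and noises preserves $\mathcal S$ and reverses $p$ and $w$. By convexity, the odd part of $Q$ obeys the same bound.

On a ball of radius $R$ containing all values of $w$, this odd part is a uniform limit of odd polynomials. Linear terms can be removed, since each coordinate $\varsigma$ is the uniform limit of $\varsigma-\varsigma(1-\varsigma^2/R^2)^k$ as $k\to\infty$. Relations (10) and (6) now give $\nu_N\le\nu'+c/M$. ∎

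**Remark 2.** The cost in (14) is convex in the coefficients of $Q$. So $1/\gamma^\star$ is the limit of the values of convex semi-infinite programs of increasing memory and degree. ∘

## 4 Control Design

### 4.1 A universal hold

It remains to realize a polynomial law with no nonlinearity other than the deadzone in (3). Consider the chain of integrators

$$\dot\chi_k=\chi_{k+1}+g_k\operatorname{dz}(\chi_0)\quad(0\le k\le\bar k),\qquad\chi_{\bar k+1}:=0,\qquad v=\chi_0,\tag{16}$$

with $\chi_k\in\mathbb R^m$ and $g_k\in\mathbb R$. If it starts from $\chi_k=D_kz$, then after a time $s$

$$v(s)=D(s)z+(g*\operatorname{dz}(v))(s),\tag{17}$$

where $D(s):=\sum_kD_ks^k/k!$ and $g(s):=\sum_kg_ks^k/k!$ are arbitrary polynomials.

**Lemma 2.** Let $U(z,s)\in\mathbb R^m$ be an odd polynomial in $z$ whose coefficients are continuous in $s\in[0,T]$. Let $R,\epsilon>0$ and $\theta\in(0,1)$. There exist polynomials $D$ and $g$ with the following property. If $|z|\le R$, $h\in[0,T]$, and $|U(z,s)|_\infty\le\theta$ on $[0,h]$, then the solution of (17) satisfies

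$$\int_0^h|\operatorname{sat}(v(s))-U(z,s)|\,ds\le\epsilon|z|.$$

**Proof.** We reserve short slots in which the saturation evaluates ridge functions of $z$. The kernel sums these values and applies the result between the slots.

*Slots.* Take $\epsilon_1>0$ with $\theta+\epsilon_1R\le1$ and $2\epsilon_1T\le\epsilon/3$. Divide $[0,T]$ into blocks $[lP,(l+1)P]$ so short that $|U(z,s)-U(z,lP)|\le\epsilon_1|z|$ on each block, for $|z|\le R$. Lemma A.1 provides a common $\kappa>0$ and matrix-valued step functions $\Pi_l$ on $[0,1]$ such that

$$\Big|\kappa\int_I\operatorname{sat}(\Pi_l(\vartheta)z)\,d\vartheta-|I|\,U(z,lP)\Big|\le\epsilon_1|z|\tag{18}$$

for all intervals $I\subset[0,1]$ and all $|z|\le R$.

For $0<\delta<P/3$, let $\Pi(s):=\Pi_l((s-lP)/\delta)$ on the slot $[lP,lP+\delta)$, and let $\Pi:=0$ outside the slots. Define

$$g^\circ:=\frac\kappa\delta\mathbf 1_{[\delta,P-\delta]},\qquad D^\circ:=\Pi+g^\circ*\Pi,\qquad v^\circ:=\Pi z+g^\circ*\operatorname{sat}(\Pi z).$$

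The contribution of slot $l$ to the last convolution vanishes outside $[lP+\delta,(l+1)P)$. Hence $v^\circ=\Pi z$ on every slot. On the remainder of block $l$,

$$v^\circ(s)=\kappa\int_{I(s)}\operatorname{sat}(\Pi_l(\vartheta)z)\,d\vartheta$$

for an interval $I(s)$, which equals $[0,1]$ when $s-lP\in[2\delta,P-\delta]$.

By (18), $|v^\circ(s)|_\infty\le\theta+\epsilon_1R\le1$ for $s\le h$ outside the slots. Consequently, $\operatorname{dz}(v^\circ)=\operatorname{sat}(\Pi z)-\Pi z$ on all of $[0,h]$, and there

$$v^\circ=D^\circ z+g^\circ*\operatorname{dz}(v^\circ).\tag{19}$$

Where $I(s)=[0,1]$, one has $|\operatorname{sat}(v^\circ)-U|\le2\epsilon_1|z|$. The rest of $[0,h]$ has measure at most $3\delta T/P$, and there the error is at most $c|z|$ with $c$ independent of $\delta$. Fix $\delta$ so small that

$$\int_0^h|\operatorname{sat}(v^\circ)-U|\,ds\le2\epsilon|z|/3.$$

*Polynomial approximation.* Given $\epsilon_2>0$, choose polynomials $D$ and $g$ within $\epsilon_2$ of $D^\circ$ and $g^\circ$ in $L^1[0,T]$, with $|g|\le2\kappa/\delta$ on $[0,T]$. Subtract (19) from (17). Since $\operatorname{dz}$ is 1-Lipschitz,

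$$|v-v^\circ|(s)\le\big|(D-D^\circ)z+(g-g^\circ)*\operatorname{dz}(v^\circ)\big|(s)+\frac{2\kappa}\delta\int_0^s|v-v^\circ|.$$

The first term on the right has integral at most $c\epsilon_2|z|$, because $|\operatorname{dz}(v^\circ)|\le|\Pi z|$. Gronwall's inequality gives

$$\int_0^h|v-v^\circ|\le ce^{2\kappa T/\delta}\epsilon_2|z|.$$

This is at most $\epsilon|z|/3$ for small $\epsilon_2$. As $\operatorname{sat}$ is 1-Lipschitz, the result follows. ∎

### 4.2 Main results

We can now solve Problem 1.

**Theorem 1 (Near-optimality).** Let Assumptions 1–3 hold. For every $\gamma\in(0,\gamma^\star)$ and $\varepsilon>0$, there is a controller (3) with the following properties.

1. In every scenario of size $\gamma$, $x(t)\in\mathcal Z$ for all $t\ge0$.
2. The closed loop is exponentially stable. In every scenario of size $\gamma$, its state is bounded, and it tends to zero if $d(t)\to0$ and $\zeta_j\to0$. In particular, $\gamma X$ lies in the basin of attraction.
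3. There is $\gamma_0>0$ such that $\sup_t|x(t)-e(t)|\le\varepsilon\gamma'$ in every scenario of size $\gamma'\le\gamma_0$, where $e$ is the plant response of the nominal linear loop.

No controller (3) has property 1 for $\gamma>\gamma^\star$.

**Proof.** The last assertion holds because (3) is clock-free. For the rest, rescale $X$, $\mathcal W$, and the $\mathcal V_i$ so that $\gamma=1<\gamma^\star$. This changes $\varepsilon$ only by a fixed factor.

*Construction.* By Proposition 1, there are $N$, $Q\in\mathcal P$, and $\theta_0\in(0,1)$ such that the *ideal law* $u=\bar H\psi+K\eta+Q(w)$ gives $\|(x,u)\|\le\theta_0$ in all scenarios of size one. Put $z:=(\eta,\psi,w)$ and mark ideal solutions with a hat. Choose $R>1$ such that $|\hat z|\le R-1$ in all these scenarios.

Let $U(z,s)$ be the ideal input after flowing for a time $s$ from $z$. Along this flow, $\psi$ and $w$ evolve linearly and $\dot\eta=A_K\eta+BQ(w)$. So $U$ is an odd polynomial in $z$ with continuous coefficients, and

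$$U(z+(\Delta,0,0),s)=U(z,s)+Ke^{A_Ks}\Delta.\tag{20}$$

Apply Lemma 2 with $\theta=(1+\theta_0)/2$ and an accuracy $\epsilon$ to be fixed below. The controller consists of the filter (4) with $u=v+\operatorname{dz}(v)$, the memory (7)–(8), and the hold (16). The hold is set to $\chi_k=D_kz$ initially and to $\chi_k^+=D_kz^+$ at every sample. This controller has the form (3), with $\xi=(z,\chi)$.

*Comparison with the ideal loop.* The signals $e,\psi,w$ do not depend on the input. Therefore

$$z=\hat z+(\Delta,0,0),\qquad x=\hat x+\Delta,\qquad\Delta(0)=0.$$

Let $z_j,\hat z_j,\Delta_j$ be the values at $(t_j,j)$. Comparing the actual flow with the ideal flow from $z_j$ gives, on the $j$-th interval,

$$\Delta(t_j+s)=e^{A_Ks}\Delta_j+\int_0^se^{A(s-s')}B\big(u(t_j+s')-U(z_j,s')\big)\,ds'.\tag{21}$$

By (20), there is $\bar\delta\in(0,1]$, independent of $\epsilon$, such that Lemma 2 applies on this interval whenever $|\Delta_j|\le\bar\delta$. The integral in (21) is then at most $c\epsilon(|\hat z_j|+|\Delta_j|)$.

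By (2), $|e^{A_K(t_j-t_{b+1})}|\le c\varrho^{j-b}$ for $b<j$, with some $\varrho\in(0,1)$. As long as the preceding $|\Delta_b|$ are at most $\bar\delta$, it follows that

$$|\Delta_j|\le c\epsilon\sum_{b<j}\varrho^{j-b}(|\hat z_b|+|\Delta_b|).$$

The discrete Gronwall inequality removes $|\Delta_b|$ from the sum at the cost of replacing $\varrho$ by $\varrho(1+c\epsilon)$. For small $\epsilon$, this number is at most $\varrho_1:=(1+\varrho)/2$, and the resulting bound is at most $\bar\delta$. By induction and (21), for all $(t,j)$,

$$|\Delta(t)|\le c\epsilon\sum_{b\le j}\varrho_1^{j-b}|\hat z_b|,\tag{22}$$

with $c$ independent of $\epsilon$.

*Properties 1 and 3.* Since $|\hat x|_{\mathcal Z}\le\theta_0$, property 1 follows from (22) for small $\epsilon$. In a scenario of size $\gamma'\le1$, one has $|(e,\psi,w)|\le c\gamma'$. As $Q\in\mathcal P$, also $|\hat\eta|\le c\gamma'^3$. Hence

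$$|x-e|=|\hat\eta+\Delta|\le c\gamma'^3+c\epsilon\gamma'.$$

Property 3 follows by fixing $\epsilon$ and $\gamma_0$ small enough.

*Property 2.* On the $j$-th interval, $|\chi|\le c|z_j|$, because (16) is globally Lipschitz. So the whole state is bounded. If $d$ and $\zeta$ tend to zero, then so do $(e,\psi)$, $w$, $\hat\eta$, $\Delta$, and $\chi$, in this order.

Finally, let $d=0$ and $\zeta=0$, and take an arbitrary small closed-loop state $\phi_0$. Just after the first jump, the state is at most $c|\phi_0|$ and $\chi_k=D_kz$. Start an ideal solution at that point. Its components $(e,\psi)$, $w$, and $\hat\eta$ form a cascade of exponentially stable systems, and $Q$ is locally Lipschitz with $Q(0)=0$. Thus

$$|e|+|\hat z|\le c\varrho_2^{\,j}|\phi_0|$$

for some $\varrho_2<1$. For small $\phi_0$, also $|\hat z|\le R-1$ and $|\hat u|_\infty\le\theta_0$, so the derivation of (22) applies. The whole state therefore decays exponentially in $j$, with a bound proportional to $|\phi_0|$. Since $t\le(j+1)T$, the closed loop is exponentially stable. ∎

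**Remark 3.** The number $\gamma^\star$ does not depend on the nominal controller. Hence, when the order is free, the small-signal response can be prescribed to any accuracy without lowering the supremum of the tolerable sizes. ∘

The next result identifies the limit of the basin maximization pursued in [1], when the whole class (3) is allowed.

**Corollary 1 (Achievable basins).** Let Assumptions 1 and 3 hold, let $X$ be nonempty, compact, convex, and symmetric, and let $\zeta=0$. The following are equivalent.

- (a) Some exponentially stabilizing controller (3) has $X$ in its basin of attraction.
- (b) For some $\delta>0$, some clock-free strategy keeps $x$ uniformly bounded over all schedules, all initial data in $(1+\delta)X$, and all disturbances with $|d(t)|\le\delta$.

**Proof.** Assume (b). Let $\mathcal W$ be the ball of radius $\delta/(1+\delta)$, let $\mathcal V_i=\{0\}$, and let $\mathcal Z$ be a ball containing all trajectories. Then $\gamma^\star\ge1+\delta$, and Theorem 1 gives (a).

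Assume (a). Near the origin, the closed loop is linear and exponentially stable. So there is an open ball $\mathcal B$ about the origin from which solutions stay uniformly bounded under small disturbances.

The undisturbed state after each jump depends continuously on the initial data and the schedule. By compactness, there is $j^\star$ such that every undisturbed solution from $X$ lies in $\frac12\mathcal B$ after some jump $j\le j^\star$. The closed loop is globally Lipschitz, so for small $\delta$ the perturbed solutions in (b) are uniformly bounded up to that jump and then lie in $\mathcal B$. Since (3) is clock-free, (b) holds. ∎

A general strategy also knows when zero samples arrived. Linear anti-windup control can use this information if it is given time stamps.

**Theorem 2 (All causal controllers).** Let Assumptions 1–3 hold. Allow the matrices $J_{i_j}$ and $L_{i_j}$ in (3) to depend affinely on the numbers $t_j-t_{j-k}$ and $i_{j-k}$, $1\le k\le N$, for some finite $N$. Then Theorem 1 holds with $\gamma^{\star\star}$ in place of $\gamma^\star$.

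**Proof.** Enlarge (7) to all pairs $0\le k,l\le N$. The shifts in (8) are used for $k,l\ge1$, and the only new rules are

$$(w'_{k,0})^+=(t_j-t_{j-k})\,w_0^+,\qquad(w''_{k,0})^+=i_{j-k}\,w_0^+\qquad(k\ge1).$$

These have the permitted form. Whenever $w\ne0$, it now determines the entire list

$$(t-t_b,i_b,a_b)_{j-N\le b\le j}.\tag{23}$$

Repeat the proof of Lemma 1 with a general strategy that is nearly optimal for $\gamma^{\star\star}$. For $s\le0$, define $(x^s,u^s)$ as before. For $s>0$, set $(x^s,u^s)=0$ up to time $s$. Then run the strategy with $s$ as its initial time, with zero prior datum, on the events after $s$. Relations (11)–(13) remain valid.

For $s\in[t-M,t]$, the value $f^s(t,j)$ is a Borel function of $t-s$ and (23). Indeed, the list covers the interval $[\max\{s,0\},t]$. It also reveals whether $s\le0$, because in that case it contains the label $0$.

Average over $s$ as before, and take the odd part with respect to the $a_b$. By symmetry and convexity, the bound of Lemma 1 is preserved. The resulting map vanishes when all $a_b$ vanish, so it is a Borel function of $w$. Lemma 1 thus holds with $\gamma^{\star\star}$.

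The proof of the upper bound in Proposition 1 now applies as it stands. So does the proof of properties 1–3, since the flow matrices are still constant and $w$ still forgets its initial value after $N+1$ jumps. The converse holds because these controllers are strategies. ∎

## 5 Examples

**Example 1 (The deadzone term and the free dynamics are needed).** Consider $\dot x_k=k(x_k+u)$, $k=1,2,3$, with one full-state sensor, arbitrary sampling bounds, and $y_0=x(0)$. The controller of [1] shows that Assumption 3 holds. With $\rho=e^{-t}$, an undisturbed solution is bounded exactly when

$$x_k(0)=-\int_0^1k\rho^{k-1}u\,d\rho,\qquad k=1,2,3.\tag{24}$$

Let $\mathcal R$ be the set of such states for $|u|\le1$, and let $X_\theta:=\{(x,x):x\in\theta\mathcal R\}$.

For $\theta<1$, condition (b) of Corollary 1 holds. To see this, select measurably an input of amplitude at most $(1+\delta)\theta<1$ that satisfies (24) and vanishes for $y_0=0$. Then add the nominal controller, acting on the deviation from the predicted trajectory. Hence every $X_\theta$ with $\theta<1$ lies in the basin of some controller (3).

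In contrast, there is $\bar\theta<1$ such that no $X_\theta$ with $\theta>\bar\theta$ lies in the basin of a controller with $E=0$. For $0\le\beta\le\alpha\le1$, put $\pi(\rho):=(\rho-\alpha)(\rho-\beta)$. In (24), the input $\operatorname{sign}\pi$ corresponds to the state $(2\alpha^k-2\beta^k-1)_k$. The six pairs $(\alpha,\beta)=(1,\varsigma)$ and $(\varsigma,0)$, with $\varsigma\in\{0,\frac13,\frac23\}$, give three independent vectors and their opposites.

Replace $\alpha=1$ by $e^{-h}$, with $h\in(0,T]$ small. The origin stays interior to the convex hull of the six states $x^l$, and all six polynomials $\pi_l$ are positive on $(e^{-h},1]$. If the solution from $\theta x^l$ is bounded, (24) implies that its input $u_l$ satisfies

$$\int_0^1(|\pi_l|-\pi_lu_l)\,d\rho=(1-\theta)\int_0^1|\pi_l|\,d\rho.\tag{25}$$

Take a schedule with no sample before $h$. If $E=0$, then $v$ is linear in $x(0)$ on $[0,h)$, so at each such time some $u_l$ is nonpositive. One of the six inputs is then nonpositive on at least a sixth of $(e^{-h},1]$. This bounds the left side of (25) away from zero, uniformly over the controller, and the claim follows.

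The same obstruction applies to the controller of [1] started at $\xi=x(0)$, for which $v=Kx$. Indeed, for $\theta\ge\frac12$, the six states keep the origin in their convex hull for a positive time independent of $K$.

**Example 2 (The plant of [1]).** Let

$$A=\begin{bmatrix}-0.8&-0.01\\1&0.1\end{bmatrix},\qquad B=\begin{bmatrix}0.4\\0.1\end{bmatrix},\qquad(T_2^{(1)},T_2^{(2)})=(0.3,0.7),$$

with one sensor per state and $y_0=0$. Assumption 3 holds by [1]. The unstable eigenvalue is $a\approx0.08875$, with left eigenvector $\ell\approx[\,1\ \ 0.8887\,]$. Recovery is impossible once $|\ell x|>\ell B/a\approx5.509$.

Any two consecutive samples determine the state. Indeed, the off-diagonal entries of $e^{Ah}$ are nonzero for $h\ne0$, and its $(2,2)$ entry is positive for $|h|\le0.7$. Under disturbances of size $\delta$, the error is $O(\delta)$.

Let a strategy wait for the first nonzero sample and the one after it, and then act as in Example 1. If one of the first two samples is nonzero, the wait ends by time $0.7$. Otherwise the state is $O(\delta)$ throughout the wait. By Corollary 1, every compact subset of the strip

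$$|\ell x|<(\ell B/a)\,e^{-0.7a}\approx5.18$$

lies in the basin of some controller (3) started at zero.

No controller can do this for a strip of half-width above $(\ell B/a)e^{-0.6a}\approx5.22$. Two opposite initial states whose free responses satisfy $x_1(0.3)=0$ may remain indistinguishable until time $0.6$. For comparison, the ellipse certified in [1] for a controller started at zero reaches $|\ell x|\approx4.71$.

## 6 Conclusion

Linear anti-windup control was compared with arbitrary causal control for saturated plants under multi-rate sampling and persistent disturbances. Under Assumptions 1–3, constant matrices approach the optimum over clock-free strategies, and time-stamped jump matrices approach the optimum over all strategies. Local exponential stability and a nearly nominal small-signal response are obtained at the same time.

These are existence results. The memory length is controlled by Proposition 1, but the polynomial degrees and the gains are not, and the construction relies on fast input variations and a known plant model. Bounds on the order needed for a given accuracy, and the effect of actuator rate limits, remain open.

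## References

[1] F. Ferrante, R. G. Sanfelice, and S. Tarbouriech. Control design under actuator saturation and multi-rate sampling (extended version). arXiv:2210.10868, 2022.

[2] L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, and S.-I. Niculescu. Recent developments on the stability of systems with aperiodic sampling: An overview. *Automatica*, 76, 2017.

[3] S. Tarbouriech, G. Garcia, J. M. Gomes da Silva Jr., and I. Queinnec. *Stability and Stabilization of Linear Systems with Saturating Actuators*. Springer, 2011.

[4] J. M. Gomes da Silva Jr. and S. Tarbouriech. Antiwindup design with guaranteed regions of stability: An LMI-based approach. *IEEE Trans. Automat. Control*, 50(1), 2005.

[5] A. Seuret and J. M. Gomes da Silva Jr. Taking into account period variations and actuator saturation in sampled-data systems. *Systems Control Lett.*, 61(12), 2012.

[6] D. Denardi Huff, M. Fiacchini, and J. M. Gomes da Silva Jr. Stability and stabilization of aperiodic sampled-data systems subject to control input saturation: A set invariant approach. *IEEE Trans. Automat. Control*, 67(3), 2022.

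[7] Z. Lin and A. Saberi. Semi-global exponential stabilization of linear systems subject to "input saturation" via linear feedbacks. *Systems Control Lett.*, 21(3), 1993.

[8] T. Hu, Z. Lin, and L. Qiu. Stabilization of exponentially unstable linear systems with saturating actuators. *IEEE Trans. Automat. Control*, 46(6), 2001.

[9] A. R. Teel. Anti-windup for exponentially unstable linear systems. *Int. J. Robust Nonlinear Control*, 9(10), 1999.

[10] S. Galeani, A. R. Teel, and L. Zaccarian. Constructive nonlinear anti-windup design for exponentially unstable linear plants. *Systems Control Lett.*, 56(5), 2007.

[11] A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automat. Control*, 40(4), 1995.

[12] J. S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. *IEEE Trans. Automat. Control*, 44(2), 1999.

[13] A. R. Teel and N. Kapoor. The $L_2$ anti-windup problem: Its definition and solution. *Proc. European Control Conference*, 1997.

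[14] J. Skaf and S. Boyd. Nonlinear Q-design for convex stochastic control. *IEEE Trans. Automat. Control*, 54(10), 2009.

[15] D. Bertsimas, D. A. Iancu, and P. A. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automat. Control*, 56(12), 2011.

[16] J. S. Shamma and M. A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Automat. Control*, 36(7), 1991.

[17] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Trans. Automat. Control*, 32(9), 1987.

[18] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21(5), 1976.

[19] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications*, 2, 2011.

[20] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 12, 2021. arXiv:2011.10115.

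[21] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[22] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

## Appendix A. An ancillary result

The following is a variant of classical ridge approximation [21], with an error proportional to $|z|$.

**Lemma A.1.** Let $V$ be an odd polynomial map with values in $\mathbb R^m$, and let $R,\epsilon>0$. For every sufficiently large $\kappa$, there is a matrix-valued step function $\Pi$ on $[0,1]$ such that

$$\Big|\kappa\int_I\operatorname{sat}(\Pi(\vartheta)z)\,d\vartheta-|I|\,V(z)\Big|\le\epsilon|z|$$

for all $|z|\le R$ and all intervals $I\subset[0,1]$.

**Proof.** The rows can be treated separately, so let $m=1$. Homogeneous polynomials of degree $k$ are spanned by $k$-th powers of linear forms. Thus $V$ is a finite combination of terms $(\ell z)^k$ with $k$ odd and $|\ell|=1$.

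Interpolate $\varsigma^k$ piecewise linearly on a symmetric grid of $[-R,R]$ containing zero. As the mesh shrinks, the slopes converge uniformly to the derivative. The error is therefore bounded by an arbitrarily small multiple of $|\varsigma|$. The interpolant is odd, so it is a linear combination of the functions $\operatorname{sat}(\varsigma/\varsigma_b)$, where $\varsigma_b$ are the positive nodes. Absorbing signs into the linear forms, we get a finite sum

$$\tilde V(z)=\sum_b\mu_b\operatorname{sat}(\ell_bz),\qquad\mu_b>0,$$

with $|\tilde V(z)-V(z)|\le\epsilon|z|/2$ for $|z|\le R$.

Let $\kappa\ge\sum_b\mu_b$. Let $\Pi^\circ$ be the 1-periodic step function that equals $\ell_b$ on disjoint subintervals of $[0,1)$ of lengths $\mu_b/\kappa$, and is zero on the rest of $[0,1)$. The mean of $\kappa\operatorname{sat}(\Pi^\circ z)$ over a period is $\tilde V(z)$.

Set $\Pi(\vartheta):=\Pi^\circ(k_0\vartheta)$ for an integer $k_0$. Any interval $I$ consists of whole periods of $\Pi$ and a remainder shorter than $1/k_0$. Since $|\operatorname{sat}(\ell_bz)|\le|\ell_b||z|$,

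$$\Big|\kappa\int_I\operatorname{sat}(\Pi z)\,d\vartheta-|I|\,\tilde V(z)\Big|\le\frac{c|z|}{k_0}.$$

Taking $k_0$ large completes the proof. ∎
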